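\documentclass[11pt]{amsart}

\usepackage[letterpaper,hmargin=1.1in,vmargin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\Q{\mathbb{Q}}
\newcommand\C{\mathbb{C}}
\newcommand\T{\mathbb{T}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\p{\mathbf{p}}
\newcommand\q{\mathbf{q}}
\newcommand\e{\mathbf{e}}
\newcommand\id{\mathrm{Id}}
\newcommand\lin{\operatorname{lin}}
\renewcommand\Re{\operatorname{Re}}
\renewcommand\Im{\operatorname{Im}}
\newcommand\defn[1]{\textbf{#1}}
\newcommand\bset[2]{\bigl\{ {#1} \,:\, {#2} \bigr\}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{Which polyhedra are rational spectrahedra?}
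\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear matrix inequality with rational coefficients can describe a
polyhedron with irrational vertices. We classify the polyhedra that arise in
this way, in every dimension and codimension, by the position of the Galois
conjugates of their faces. In particular, we determine which points are unique
solutions of rational semidefinite programs. Every combinatorial type of
polytope occurs in codimension two, and some need codimension two. A
full-dimensional polyhedral cone occurs as soon as it is the hyperbolicity cone
of a rational polynomial. We show that this fails for spectrahedral cones in
general.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \defn{spectrahedron} is a set of the form
\[
  \mathcal S \ = \ \bset{\x\in\R^d}{A_0+x_1A_1+\cdots+x_dA_d \ \succeq \ 0}
\]
with real symmetric matrices $A_0,\dots,A_d$. We call $\mathcal S$ a
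\defn{rational spectrahedron} if the matrices can be chosen with rational
entries. Their order is not restricted, but no extra variables are allowed.
These are the feasible sets of the semidefinite programs that can be handed to
a computer.

Diagonal matrices give polyhedra. Ramana~\cite{ramana98} and Bhardwaj,
Rostalski, and Sanyal~\cite{brs} studied how to recognize the polyhedra among
the spectrahedra. They showed that, in the full-dimensional case, a congruence
exhibits all facet inequalities as diagonal entries. This congruence may be
irrational even if the input is rational. In~\cite[Ex.~2.6]{brs} the inequality
\[
  \begin{bmatrix} 2x & y\\ y & x\end{bmatrix} \ \succeq \ 0
\]
turns out to describe the cone spanned by $(1,\sqrt2)$ and $(1,-\sqrt2)$. So
rational matrix inequalities describe more polyhedra than rational linear
inequalities do. In this paper we ask which ones. In other words, what are the
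possible outputs of a polyhedrality test with rational input?

It is well known that rational data can force irrational solutions. The point
$\sqrt2$ is a rational spectrahedron~\cite[Sect.~4.1]{hns}, and the algebraic
degree of the solution of a generic semidefinite program is the subject
of~\cite{nrs}. Scheiderer~\cite{scheiderer16} found rational polynomials that
are sums of squares over $\R$ but not over $\Q$. Laplagne~\cite{laplagne}
exploits, for facial reduction, that the kernel of a rational matrix is stable
under Galois conjugation. For lifts, the smallest size can depend on the
field~\cite{fgr}. On the positive side, every totally real number is an
eigenvalue of a rational symmetric matrix~\cite{krakowski}, and Hillar
\cite{hillar} used traces to descend sums of squares from totally real fields
to $\Q$. Closest to our question is a theorem of Kummer, Naldi, and
Plaumann~\cite{knp}: the hyperbolicity region of a smooth hyperbolic plane
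curve defined over $\Q$ is a rational spectrahedron. We know of no earlier
classification for polyhedra, even for single points in the plane.

Our answer is Theorem~\ref{thm:main}. Conjugating the span of a face gives a
complex subspace $M$. If the polyhedron is a rational spectrahedron, then the
real part of $M$ meets it in a face, and this face lies in $M$. We prove that
this is the only obstruction and that it suffices to test the polyhedron itself
and its facets. Traces alone do not suffice for the proof, since the fields
that occur need not be totally real.

Section~\ref{sec:consequences} draws three consequences. First, an algebraic
point is the unique solution of a rational semidefinite program if and only if
it lies on no line through a non-real conjugate and the complex conjugate of
the latter. Thus $(\sqrt[3]2,\sqrt[3]4)$ is such a solution and
$(\sqrt[3]2,\sqrt[3]3)$ is not. Second, for full-dimensional polyhedra we find
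the exact order of a smallest rational description. Third, we determine the
polytopes that occur up to affine isomorphism. The answer is governed by three
different fields, according as the codimension is $0$, $1$, or at least $2$.

In Section~\ref{sec:curved} we drop polyhedrality. Some statements survive; for
example, the set of optimal solutions of a rational semidefinite program is
always a rational spectrahedron. But Theorem~\ref{thm:counter} gives a real
matrix inequality in $13$ variables whose determinant has rational coefficients
and whose cone has no rational description of any order. Hence the theorem
of~\cite{knp} does not extend to arbitrary hyperbolic polynomials, even when
the cone is known to be spectrahedral. For this we combine Scheiderer's quartic
with the method of OpenAI's counterexample to the generalized Lax
conjecture~\cite{openai}.

\medskip
{\bf Convention.} We mostly work with cones. A \defn{matrix map} of order $n$
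is a linear map $A(\x)=x_1A_1+\cdots+x_dA_d$ into the real symmetric
$n\times n$-matrices. It is rational if all $A_i$ are, and we write
$S_A=\bset{\x}{A(\x)\succeq0}$. Linear maps are extended to $\C^d$ without
change of notation. To a non-empty spectrahedron $\mathcal S$ we associate the
closure of the cone over $\mathcal S\times\{1\}$. This cone is described by the
homogenized inequality together with $x_0\ge0$; see the proof
of~\cite[Prop.~1.1]{brs}. So $\mathcal S$ is a rational spectrahedron if and
only if its cone is. Faces of cones are non-empty, and a cone is a face of
itself.

\section{Conjugate faces and rational matrix maps}\label{sec:conjugates}

A subspace $L\subseteq\R^d$ is \defn{algebraic} if it is spanned by vectors
with algebraic entries. The entries of its reduced row echelon basis then
generate a number field $\Q(L)\subset\R$, whose degree we denote by $\deg L$.
Applying an embedding $\sigma:\Q(L)\to\C$ to this basis and taking the complex
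span gives the \defn{conjugate} $L^\sigma\subseteq\C^d$. There are exactly
$\deg L$ conjugates. We write $\iota$ for the inclusion $\Q(L)\subset\R$ and
$\bar\sigma$ for $\sigma$ followed by complex conjugation. A face $F$ of a cone
is called algebraic if its linear hull $\lin F$ is. Its degree and its
conjugates are those of $\lin F$.

For a complex subspace $M\subseteq\C^d$ let $\Re M=\bset{\Re\z}{\z\in M}$. This
is the space of real points of $M+\overline M$. A real linear form vanishes on
$M$ if and only if it vanishes on $\Re M$. We call $M$ \defn{real} if
$M=\overline M$.

\begin{dfn}
A complex subspace $M\subseteq\C^d$ is \defn{facial} for a convex cone
$S\subseteq\R^d$ if $S\cap\Re M$ is a face of $S$ and is contained in $M$.
\end{dfn}

We use the description of faces by kernels.

\begin{lem}[{\cite[Thm.~1, Cor.~5]{rg95}}]\label{lem:kernel}
Let $F$ be a face of $S_A$ and let $N=\bigcap_{\x\in F}\ker A(\x)$. Then
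$\lin F=\bset{\x\in\R^d}{A(\x)N=0}$ and $F=S_A\cap\lin F$.
\end{lem}

This gives an obstruction for all spectrahedra.

\begin{prop}\label{prop:necessary}
Let $A(\x)$ be a rational matrix map. Every conjugate of an algebraic face of
$S_A$ is facial for $S_A$.
\end{prop}

\begin{proof}
Let $L$ be the linear hull of the face and $N$ as in Lemma~\ref{lem:kernel}.
Since $A$ is rational, $N$ has a basis with entries in $\Q(L)$. Applying
$\sigma$ to the linear system of the lemma yields
\[
  L^\sigma \ = \ \bset{\z\in\C^d}{A(\z)N^\sigma=0}.
\]
Let $\x\in S_A\cap\Re L^\sigma$, say $\x+i\y\in L^\sigma$ with $\y$ real. For
$w\in N^\sigma$ we get
\[
  0 \ = \ w^*A(\x+i\y)w \ = \ w^*A(\x)w+i\,w^*A(\y)w .
\]
Both Hermitian forms are real, so $w^*A(\x)w=0$. As $A(\x)\succeq0$, this forces
$A(\x)w=0$. Hence $\x\in L^\sigma$ and
$S_A\cap\Re L^\sigma=\bset{\x\in S_A}{A(\x)N^\sigma=0}$. The right-hand side is
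a face, because the kernel of a sum of positive semidefinite matrices is the
intersection of their kernels.
\end{proof}

For the converse we need matrix maps with prescribed kernels. Given a number
field $K=\Q(\theta)\subset\R$ of degree $\delta$, put
$v=(1,\theta,\dots,\theta^{\delta-1})^T$. The conjugates $v^\sigma$ are the
columns of a Vandermonde matrix and so form a basis of $\C^\delta$. Let
$(u_\sigma)$ be the dual basis, so that $u_\sigma^Tv^\tau$ is $1$ for
$\sigma=\tau$ and $0$ otherwise. The $u_\sigma$ are the conjugates of
$u_\iota\in K^\delta$; in particular $\overline{u_\sigma}=u_{\bar\sigma}$.
Therefore, if $\lambda_\sigma=\lambda_{\bar\sigma}$ are real numbers, then
$\Gamma=\sum_\sigma\lambda_\sigma\overline{u_\sigma}u_\sigma^T$ is real and
symmetric, and
\begin{equation}\label{eqn:diag}
  \Gamma v^\sigma \ = \ \lambda_\sigma\overline{u_\sigma},
  \qquad
  w^*\Gamma w \ = \ \sum_\sigma\lambda_\sigma|c_\sigma|^2
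  \quad\text{for } w=\sum_\sigma c_\sigma v^\sigma .
\end{equation}

The next lemma builds a real matrix map from~\eqref{eqn:diag} and rounds it
inside a rational space that keeps all required kernels. Rounding within a
rational subspace is a familiar device for sums of squares~\cite{pp08}.

\begin{lem}\label{lem:round}
Let $C\subseteq\R^d$ be a polyhedral cone and $F$ an algebraic face whose
conjugates are all facial for $C$. Let $\ell$ be a linear form that vanishes on
$F$ and is positive on $C\setminus F$. Then every neighborhood of $\ell$
contains a linear form $\ell'$ vanishing on $F$ such that
\[
  C \ \subseteq \ S_A \ \subseteq \ \bset{\x}{\ell'(\x)\ge0}
\]
for some rational matrix map $A(\x)$ of order $\deg F$.
\end{lem}

\begin{proof}
Let $L=\lin F$ and use the notation above for $K=\Q(L)$. Consider the real
vector space $\mathcal V$ of matrix maps of order $\delta$ with
\begin{equation}\label{eqn:V}
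  A(\z)v^\sigma \ = \ 0 \qquad\text{for all $\sigma$ and all $\z\in L^\sigma$.}
\end{equation}
The rational matrix maps are dense in $\mathcal V$. Indeed, for a basis vector
$b\in K^d$ of $L$ write $A(b)v=\sum_{j<\delta}\theta^jc_j(A)$, where $c_j$ is
linear in the entries of $A$ with rational coefficients. Then
$A(b^\sigma)v^\sigma=\sum_j\sigma(\theta)^jc_j(A)$. So~\eqref{eqn:V} is
equivalent to the rational equations $c_j(A)=0$, taken for all $j$ and $b$.

Fix $\sigma$. The image of $C$ in $\R^d/\Re L^\sigma$ is a polyhedral cone. It
is pointed: if $\x,\y\in C$ and $\x+\y\in\Re L^\sigma$, then $\x$ and $\y$ lie
in the face $C\cap\Re L^\sigma$. Hence some real linear form $\ell_\sigma$
vanishes on $L^\sigma$ and is positive on
\[
  C\setminus\Re L^\sigma \ = \ C\setminus L^\sigma .
\]
Since $\Re L^{\bar\sigma}=\Re L^\sigma$, we may take
$\ell_{\bar\sigma}=\ell_\sigma$, and we take $\ell_\iota=\ell$.
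By~\eqref{eqn:diag},
\[
  A^\circ(\x) \ = \ \sum_\sigma\ell_\sigma(\x)\,\overline{u_\sigma}u_\sigma^T
\]
belongs to $\mathcal V$, and $v^TA^\circ(\x)v=\ell(\x)$.

Let $R$ be a finite set of generators of $C$. For $\mathbf r\in R$ write
$\C^\delta=N_{\mathbf r}\oplus N'_{\mathbf r}$, where $N_{\mathbf r}$ is spanned
by the $v^\sigma$ with $\mathbf r\in L^\sigma$ and $N'_{\mathbf r}$ by the
others. Every $A\in\mathcal V$ satisfies $A(\mathbf r)N_{\mathbf r}=0$.
By~\eqref{eqn:diag}, $A^\circ(\mathbf r)$ is positive definite on
$N'_{\mathbf r}$, and this is an open condition. So a rational
$A\in\mathcal V$ close to $A^\circ$ has $A(\mathbf r)\succeq0$ for all
$\mathbf r\in R$, that is, $C\subseteq S_A$. The form $\ell'(\x)=v^TA(\x)v$
vanishes on $L$, is close to $\ell$, and is non-negative on $S_A$.
\end{proof}

\begin{thm}\label{thm:main}
For a polyhedral cone $C\subseteq\R^d$ the following are equivalent.
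\begin{enumerate}
\item[(a)] $C=S_A$ for a rational matrix map $A(\x)$.
\item[(b)] All faces of $C$ are algebraic and all their conjugates are facial
  for $C$.
\item[(c)] The cone $C$ and its facets are algebraic and all their conjugates
  are facial for $C$.
\end{enumerate}
If $C$ has codimension $c$, then $A(\x)$ can be chosen of order at most
$(c+1)\deg C+\sum_F\deg F$, where $F$ runs over the facets.
\end{thm}

\begin{proof}
Assume (a) and suppose that $C$ is cut out by $m$ linear inequalities. The
$m$-tuples of linear forms that cut out $S_A$ form a non-empty semialgebraic
set defined over $\Q$. By Tarski's principle it contains a point with algebraic
coordinates. So all faces are algebraic, and (b) follows from
Proposition~\ref{prop:necessary}. Clearly (b) implies (c).

Assume (c) and let $L=\lin C$. If $c>0$, choose linear forms
$\ell_0,\dots,\ell_c\in L^\perp$ whose convex hull has $0$ in its interior
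relative to $L^\perp$. Apply Lemma~\ref{lem:round} with $F=C$ to each of them.
For close enough approximations the $\ell_i'\in L^\perp$ have the same
property, so the inequalities $\ell_i'\ge0$ cut out $L$. Next, apply the lemma
to each facet $F$ and a form $\ell_F$ that defines it. The form $\ell'_F$
vanishes on $F$ and, if close enough to $\ell_F$, is positive at a fixed
relative interior point of $C$. On $L$ it is therefore a positive multiple of
$\ell_F$. The block-diagonal sum $A$ of all these matrix maps satisfies
\[
  C \ \subseteq \ S_A \ \subseteq \
  \bset{\x\in L}{\ell_F(\x)\ge0\text{ for all facets }F} \ = \ C. \qedhere
\]
\end{proof}

\begin{example}
Let $\p=(1,\sqrt2)$. The segment $[0,\p]$ is a rational spectrahedron: the
conjugate line $y=-\sqrt2\,x$ meets it in the vertex $0$, and the conjugate of
$\p$ misses it. The segment $[-\p,\p]$ is not a rational spectrahedron, since
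the conjugate line passes through its midpoint.\hfill$\diamond$
\end{example}

\section{Points, facets, and codimension}\label{sec:consequences}

We start with the smallest polyhedra. A \defn{rational semidefinite program} in
$\R^d$ minimizes a rational linear function over a rational spectrahedron in
$\R^d$. If its optimal solution is unique, then it is algebraic by Tarski's
principle.

\begin{cor}\label{cor:points}
For $\p\in\R^d$ with algebraic coordinates the following are equivalent.
\begin{enumerate}
\item[(a)] $\{\p\}$ is a rational spectrahedron.
\item[(b)] $\p$ is the unique optimal solution of a rational semidefinite
  program in $\R^d$.
\item[(c)] $\p$ is an extreme point of a rational spectrahedron.
\item[(d)] $\p\notin\Re\p^\sigma+\R\cdot\Im\p^\sigma$ for every non-real
  conjugate $\p^\sigma$ of $\p$.
\end{enumerate}
\end{cor}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are clear. The conjugates
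of the ray $C$ through $(\p,1)$ are $M=\C\cdot(\p^\sigma,1)$. The slice of
$\Re M$ at $x_0=1$ is $\Re\p^\sigma+\R\cdot\Im\p^\sigma$, and $(\p,1)\in M$ only
if $\p^\sigma=\p$. Under (c), the ray $C$ is a face of the associated cone, so
Proposition~\ref{prop:necessary} gives (d). Under (d), we have
$C\cap\Re M=\{0\}$ whenever $\p^\sigma\ne\p$, so Theorem~\ref{thm:main}
gives (a).
\end{proof}

\begin{example}\label{ex:parabola}
For $d=1$, condition (d) says that $\p$ is totally real. In the plane, the point
$(\theta,\theta^2)$ satisfies (d) for every real algebraic $\theta$. Indeed, the
real affine function
\begin{equation}\label{eqn:parabola}
  t-2\Re\sigma(\theta)\,s+|\sigma(\theta)|^2
\end{equation}
vanishes at $(s,t)=(\sigma(\theta),\sigma(\theta)^2)$ and equals
$|\theta-\sigma(\theta)|^2$ at $(\theta,\theta^2)$. The point
$(\sqrt[3]2,\sqrt[3]3)$ violates (d), because it has the conjugate
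$(\sqrt[3]2,e^{2\pi i/3}\sqrt[3]3)$.\hfill$\diamond$
\end{example}

At the other extreme are the full-dimensional cones. A form $h$ is
\defn{hyperbolic} with respect to $\e$ if $h(\e)\ne0$ and $t\mapsto h(t\e-\x)$
has only real roots for all real $\x$. The points $\x$ for which these roots are
non-negative form the \defn{hyperbolicity cone}. The form $h$ vanishes on the
boundary of this cone and is hyperbolic with respect to each interior
point~\cite{garding}. If $A(\e)\succ0$, then $S_A$ is the hyperbolicity cone of
$\det A(\x)$. For full-dimensional $S_A$ we can arrange $A(\e)\succ0$ at
interior points by removing the common kernel of all $A(\x)$. This preserves
rationality.

\begin{cor}\label{cor:full}
For a full-dimensional polyhedral cone $C\subsetneq\R^d$ the following are
equivalent.
\begin{enumerate}
\item[(a)] $C=S_A$ for a rational matrix map $A(\x)$.
\item[(b)] $C$ is the hyperbolicity cone of a form with rational coefficients.
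\item[(c)] The facets of $C$ are algebraic, and their conjugates are real and
  miss the interior of $C$.
\end{enumerate}
The least order of $A(\x)$ is the number $m$ of distinct hyperplanes that are
conjugates of facets.
\end{cor}

\begin{proof}
We have just seen that (a) implies (b), with a form $h$ whose degree is at most
the order of $A$. Fix a rational interior point $\e$ of $C$ and normalize linear
forms by $\ell(\e)=1$. Under (b), each facet form $\ell$ divides $h$. The
automorphisms of $\C$ permute the finitely many normalized linear factors of
$h$. So $\ell$ is algebraic and every $\ell^\sigma$ divides $h$. The number
$\ell^\sigma(\x)$ is a root of $h(t\e-\x)$, so $\ell^\sigma$ is real, and it has
no zero in the interior of $C$. This proves (c) and $\deg h\ge m$.

Under (c), all $\ell^\sigma$ are non-negative on $C$. Let $K$ be the field
generated by the coefficients of $\ell$. The trace form
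$\sum_\sigma\ell^\sigma(\x)\,v^\sigma(v^\sigma)^T$ is rational and is congruent
over $\R$ to the diagonal matrix of the $\ell^\sigma(\x)$. One such block for
each conjugacy class of facets gives a rational matrix map of order $m$
for $C$.
\end{proof}

\begin{example}
Let $\varphi=\frac{1+\sqrt5}2$ and let $P$ be the regular dodecahedron given by
$|x_i|+\varphi|x_{i+1}|\le1$, with indices modulo $3$. The conjugate
inequalities $|x_i|+\varphi^{-1}|x_{i+1}|\le1$ hold on $P$. So $P$ is a rational
spectrahedron, of least order $24$ rather than $12$. The dilate $\varphi P$ is
not: it contains $(1,0,0)$, which violates the conjugate inequality
$\varphi|x_1|+|x_2|\le1$.\hfill$\diamond$
\end{example}

The example shows that the property depends on the coordinates, so we now allow
affine isomorphisms. Let $\T_0$ be the field of totally real numbers. Let $\T_1$
be the field of algebraic numbers whose conjugates \emph{over $\T_0$} are all
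real. For $c\ge2$ let $\T_c$ be the field of all real algebraic numbers. We have
$\sqrt[4]2\in\T_1\setminus\T_0$. Moreover $\sqrt[3]2\in\T_2\setminus\T_1$,
because $t^3-2$ has no root in $\T_0$ and is thus irreducible over it.

\begin{thm}\label{thm:codim}
A $k$-dimensional polytope is affinely isomorphic to a rational spectrahedron
in $\R^{k+c}$ if and only if it is affinely isomorphic to a polytope with
vertices in $\T_c^k$.
\end{thm}

\begin{proof}
We may assume $k\ge1$. Let the polytope $P\subset\R^{k+c}$ be a rational
spectrahedron, let $C$ be its cone, and put $L=\lin C$. We claim that the linear
hulls of the facets of $C$ are defined over $\T_c$. For $c\ge2$ this is part of
Theorem~\ref{thm:main}, and for $c=0$ it follows from Corollary~\ref{cor:full}.

Let $c=1$. A non-real conjugate $M$ of the hyperplane $L$ would have
$\Re M=\R^{k+2}$. As $M$ is facial, we would get $C\subseteq M$ and so
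$M=L\otimes\C$, which is real. Hence $\Q(L)\subset\T_0$. An automorphism of
$\overline\Q$ that fixes $\T_0$ therefore maps the linear hull of a facet to a
hyperplane $M$ of $L\otimes\C$. If $M$ were not real, then $\Re M=L$ and again
$C\subseteq M$, which is absurd. This proves the claim. The vertices of $P$ are
intersections of facets and so lie in $\T_c^{k+c}$. A suitable coordinate
projection maps $P$ isomorphically into $\R^k$.

Conversely, let $P\subset\R^k$ have its vertices in $\T_c^k$. After a rational
translation,
\[
  P \ = \ \bset{\x}{\mathbf a_i^T\x\le1\text{ for }i=1,\dots,n}
\]
with $\mathbf a_i\in K^k$ for a number field $K\subset\T_c$. Conjugates of the
faces considered below are obtained from embeddings $\sigma:K\to\C$.

For $c=2$ write $K=\Q(\theta)$ and let $C$ be the cone of
$P\times\{(\theta,\theta^2)\}$. For $\sigma\neq\iota$, the homogenization
of~\eqref{eqn:parabola} vanishes on the $\sigma$-conjugate of every face and is
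positive on $C\setminus\{0\}$. So all conjugates are facial and
Theorem~\ref{thm:main} applies. For $c>2$ append zero coordinates.

Let $c\le1$. We may assume that $K$ contains some $\theta\in\T_0$ such that
every embedding fixing $\theta$ is real. For $c=0$ take $\theta=0$. For $c=1$
adjoin to $K$ a generator $\theta$ of the field of coefficients of the minimal
polynomial over $\T_0$ of a primitive element of $K$. Since $K$ is dense in
$K\otimes_\Q\R$, there is $\alpha\in K$ with $\alpha>1$ and with
$|\sigma(\alpha)|$ so small for all $\sigma\ne\iota$ that
\begin{equation}\label{eqn:small}
  |\sigma(\alpha\mathbf a_i)^T\x| \ < \ 1
  \qquad\text{for all $i$, all $\sigma\ne\iota$, and all $\x\in P$.}
\end{equation}
The polytope $P'=\alpha^{-1}P\subseteq P$ has the inequalities
$\alpha\mathbf a_i^T\x\le1$. If $c=0$, then $P'$ is a rational spectrahedron by
\eqref{eqn:small} and Corollary~\ref{cor:full}.

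If $c=1$, let $C$ be the cone of $P'\times\{\theta\}$, write $s$ for the new
coordinate, and let $\sigma\ne\iota$. If $\sigma(\theta)\ne\theta$, then the
$\sigma$-conjugates of all faces lie in the real hyperplane
$s=\sigma(\theta)x_0$, which meets $C$ only in $0$. If $\sigma(\theta)=\theta$,
then $\sigma$ is real and fixes $\lin C$, and by~\eqref{eqn:small} the
$\sigma$-conjugates of the facets meet $C$ only in $0$. Again
Theorem~\ref{thm:main} applies.
\end{proof}

For instance, Perles' non-rational $8$-polytope can be realized over
$\Q(\sqrt5)$; see~\cite[Sect.~6.5]{ziegler95}. It is therefore the
combinatorial type of a rational spectrahedron in $\R^8$. In general, more room
is needed.

\begin{cor}\label{cor:types}
Every combinatorial type of $k$-polytope is realized by a rational
spectrahedron in $\R^{k+2}$. There is a combinatorial type of $4$-polytope that
is not realized by a rational spectrahedron in $\R^5$.
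\end{cor}

\begin{proof}
Every combinatorial type has a realization over $\T_2$ by Tarski's principle.
By Richter-Gebert's universality theorem~\cite[Main Thm.\ and Lem.~1]{rz95},
for every proper subfield of $\T_2$ there is a $4$-polytope that has no
realization over that subfield. Apply this to $\T_1$ and use
Theorem~\ref{thm:codim}.
\end{proof}

\section{Curved boundaries}\label{sec:curved}

Lemma~\ref{lem:round} relies on the finite generation of $C$. Two features of
the polyhedral picture nevertheless hold in general.

\begin{prop}\label{prop:faces}
Every algebraic face of a rational spectrahedral cone is a rational
spectrahedral cone. In particular, the set of optimal solutions of a rational
semidefinite program is a rational spectrahedron.
\end{prop}

\begin{proof}
Let $F$ be an algebraic face of $S_A$, with $A$ rational of order $n$. Take $N$
as in Lemma~\ref{lem:kernel} and $K=\Q(\lin F)$. Let $V'\subset\C^\delta$ be
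spanned by the $v^\sigma$ with $\sigma\ne\iota$. By~\eqref{eqn:diag} and density
there is a rational symmetric matrix $\Gamma$ that is positive definite on $V'$
and has $v^T\Gamma v<0$. The space
$W=\bigoplus_\sigma v^\sigma\otimes N^\sigma\subseteq\C^\delta\otimes\C^n$ is
Galois stable and so has a rational basis. In this basis, the restriction of
the form $\Gamma\otimes A(\x)$ to $W$ is a rational matrix map $B(\x)$.

For $\x\in F$, the matrix $\Gamma\otimes A(\x)$ annihilates $v\otimes N$ and is
positive semidefinite on $V'\otimes\C^n$. So $B(\x)\succeq0$. Conversely, let
$\x\in S_A\cap S_B$. Testing $B(\x)$ on $v\otimes N$ gives $w^TA(\x)w\le0$ for
all $w\in N$. Thus $A(\x)N=0$ and $\x\in F$. Hence $F=S_A\cap S_B$. For the last
statement, the cone of a non-empty optimal set is a face that is definable over
$\Q$, and is therefore algebraic.
\end{proof}

\begin{prop}\label{prop:lift}
Let $\mathcal S$ be a compact spectrahedron described by matrices over a real
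number field $K=\Q(\theta)$. Then $\mathcal S\times\{(\theta,\theta^2)\}$ is a
rational spectrahedron.
\end{prop}

\begin{proof}
Let $A(\x)$ be the given affine matrix map, of order $n$. The map
$T(\x)=\sum_\sigma u_\sigma u_\sigma^T\otimes A^\sigma(\x)$ is rational. As a
quadratic form it is block-diagonal for the decomposition
$(v\otimes\R^n)\oplus(u_\iota^\perp\otimes\R^n)$, with first block $A(\x)$. Let
$H(s,t)$ be the matrix of the quadratic form
$\sum_{i=1}^{\delta-1}(w_{i+1}^2-2s\,w_iw_{i+1}+t\,w_i^2)$. Then
$H(\theta,\theta^2)$ is positive semidefinite with kernel $\R v$. By
compactness, for a large integer $\mu$ the inequality
$T(\x)+\mu H(s,t)\otimes\id_n\succeq0$ holds at $(\x,\theta,\theta^2)$ exactly
when $\x\in\mathcal S$. Now add a rational inequality for the point
$(\theta,\theta^2)$, which exists by Example~\ref{ex:parabola}.
\end{proof}

In contrast, the equivalence of (a) and (b) in Corollary~\ref{cor:full} breaks
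down.

\begin{thm}\label{thm:counter}
There is a real matrix map $A(\x)$ of order $32$ on $\R^{13}$, with $A(\e)=\id$
at a rational point $\e$, such that $\det A(\x)$ has rational coefficients but
$S_A$ is not described by a rational matrix map of any order.
\end{thm}

The arithmetic input is a polarization of the quartic
from~\cite{scheiderer16}. The last step of the following proof is Scheiderer's
argument.

\begin{lem}\label{lem:form}
There is a biquadratic form $g(\z,\y)$ on $\R^3\times\R^3$ with rational
coefficients such that
\begin{enumerate}
\item[(i)] $g(\z,\y)=\sum_{j=1}^7(\z^TG_j\y)^2$ with real matrices $G_j$, and
  $g(\z,\z)\not\equiv0$;
\item[(ii)] a rational quadratic form that vanishes at all real zeros of
  $g(\z,\z)$ is zero.
\end{enumerate}
\end{lem}

\begin{proof}
The polynomial $t^4-t+1$ has Galois group $S_4$ and no real root. Denote its
roots by $\alpha_1,\alpha_2=\overline{\alpha_1},\alpha_3,
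\alpha_4=\overline{\alpha_3}$ and put $l_i(\z)=z_1+\alpha_iz_2+\alpha_i^2z_3$.
For an integer $\mu$ let
\[
  g(\z,\y) \ = \ \sum_{i<j}l_i(\z)\,l_j(\z)\prod_{k\ne i,j}l_k(\y)
  \ + \ \mu\,\|\z\times\y\|^2 .
\]
This form is symmetric in the roots and hence rational. With
$\omega_{ij}=l_i(\z)l_j(\y)-l_j(\z)l_i(\y)$ we have
$|\omega_{13}|^2=\omega_{13}\omega_{24}$ and
$|\omega_{14}|^2=\omega_{14}\omega_{23}$. Expanding these products gives
\[
  g \ = \ 3|l_1(\z)l_3(\y)|^2+3|l_3(\z)l_1(\y)|^2
  +\bigl(\mu\|\z\times\y\|^2-|\omega_{13}|^2-|\omega_{14}|^2\bigr).
\]
Each $\omega_{ij}$ is linear in $\z\times\y$. For large $\mu$ the bracket is
thus a positive definite quadratic form in $\z\times\y$ and a sum of three
squares. The first two terms give four squares. Since
$g(\z,\z)=6\,l_1l_2l_3l_4(\z)$, this proves (i).

The lines $l_i=0$ and $l_j=0$ meet in
$\z_{ij}=(\alpha_i\alpha_j,-\alpha_i-\alpha_j,1)$, and $\z_{12}$ is real. A
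rational quadratic form that vanishes at $\z_{12}$ vanishes at all six
conjugate points $\z_{ij}$. It then has three distinct zeros on each of the
four lines. So it is divisible by $l_1l_2l_3l_4$ and must be zero.
\end{proof}

The construction below and the three steps of the argument are adapted
from~\cite{openai}. There the Choi--Lam form, which dominates no real square,
is used in place of $g$ to obtain a cone with no real description. Here the
cone does have a real description, and we must check that each step stays over
$\Q$.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Let $\mathcal A\cong\R^5$ be the space of $4\times4$-matrices
$\left[\begin{smallmatrix}a&w^T\\ w&b\,\id_3\end{smallmatrix}\right]$. For
$(X,Z,\y)\in\mathcal A\times\mathcal A\times\R^3$ put
\[
  A(X,Z,\y) \ = \
  \begin{bmatrix}
    X & & & B_1(\y)\\
    & \ddots & & \vdots\\
    & & X & B_7(\y)\\
    B_1(\y)^T & \cdots & B_7(\y)^T & Z
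  \end{bmatrix},
  \qquad
  B_j(\y) \ = \ \begin{bmatrix}0&-(G_j\y)^T\\ G_j\y&0\end{bmatrix}.
\]
Let $S=S_A$ and $\e=(\id,\id,0)$, so that $A(\e)=\id$. We have
\[
  \det A \ = \ (\det X)^7\det\Bigl(Z-\sum_jB_j(\y)^TX^{-1}B_j(\y)\Bigr).
\]
The entries of the sum are integer combinations of products of an entry of
$X^{-1}$ and an entry of $\sum_jG_j\y\y^TG_j^T$. The latter is the matrix of the
quadratic form $g(\cdot,\y)$. Hence $\det A$ has rational coefficients.

Suppose that $S=S_{A'}$ with $A'$ rational. We may assume $A'(\e)\succ0$.

\emph{Step 1: a rational block form.} After a rational congruence, the kernel
of $A'(\id,0,0)\succeq0$ is spanned by the last coordinate vectors. Since
$(\id\pm\varepsilon X,0,0)\in S$ for small $\varepsilon$, every $A'(X,0,0)$
annihilates this kernel. In the corresponding blocks,
\[
  A'(X,Z,\y) \ = \
  \begin{bmatrix}
    D(X)+U(Z,\y) & B(\y)+V(Z)\\
    B(\y)^T+V(Z)^T & E(Z)+H(\y)
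  \end{bmatrix}
\]
with rational linear maps such that $D(\id)\succ0$ and $E(\id)\succ0$. The cone
$S$ is invariant under $(X,Z,\y)\mapsto(X,t^2Z,t\y)$ for $t\ne0$, because this
substitution changes $A$ by a congruence. Make this substitution in $A'$ and
divide the last block row and column by $t$. We find that $S$ is described by
\[
  A'_t(X,Z,\y) \ = \
  \begin{bmatrix}
    D(X)+U(t^2Z,t\y) & B(\y)+tV(Z)\\
    B(\y)^T+tV(Z)^T & E(Z)+t^{-1}H(\y)
  \end{bmatrix}
\]
for every $t\ne0$. For small $\y$ we have $(\id,\id,\y)\in S$, so
$E(\id)+t^{-1}H(\y)\succeq0$ for all $t\neq0$. Thus $H=0$. As $t\to0$, the maps
$A'_t$ converge to the rational matrix map
\[
  A''(X,Z,\y) \ = \ \begin{bmatrix}D(X)&B(\y)\\ B(\y)^T&E(Z)\end{bmatrix}.
\]
Clearly $S\subseteq S_{A''}$. If $A''(\x)\succ0$, then $A'_t(\x)\succ0$ for small
$t$ and so $\x\in S$. Such points are dense in $S_{A''}$ because
$A''(\e)\succ0$. Hence $S_{A''}=S$.

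\emph{Step 2: comparing kernels.} Let $\tilde A$ be $A$ or $A''$. The interior
of $S$ is the set where $\tilde A$ is positive definite. So for $\x\in S$ and a
direction $\xi$, the point $\x+\varepsilon\xi$ is interior for small
$\varepsilon>0$ if and only if $\tilde A(\xi)$ is positive definite on
$\ker\tilde A(\x)$. The latter condition is therefore the same for $A$ and
$A''$.

For $\p\in\R^3$ let
$X_\p=\left[\begin{smallmatrix}\|\p\|^2&-\p^T\\-\p&\id_3\end{smallmatrix}\right]
\in\mathcal A$. This matrix is positive semidefinite with kernel spanned by
$\hat\p=(1,\p)$. Take $\x=(X_\p,X_\q,0)$ and $\xi=(s\,\id,s\,\id,\y)$ with
$s>0$. Since $\hat\p^TB_j(\y)\hat\q=(\p-\q)^TG_j\y$, the condition for $A$ reads
\[
  s^2\|\hat\p\|^2\|\hat\q\|^2 \ > \ g(\p-\q,\y).
\]
The condition for $A''$ reads $s>\nu$, where $\nu$ is the maximum of
$a^TB(\y)b$ over all $a\in\ker D(X_\p)$ and $b\in\ker E(X_\q)$ with
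$a^TD(\id)a\le1$ and $b^TE(\id)b\le1$. Therefore
$\nu^2\|\hat\p\|^2\|\hat\q\|^2=g(\p-\q,\y)$.

Let $P(\p)$ and $R(\q)$ be the orthogonal projections onto these two kernels.
If $D(\id)$ and $E(\id)$ are replaced by identity matrices in the definition of
$\nu$, we get the operator norm of $P(\p)B(\y)R(\q)$. By the equivalence of
norms there is a constant $\kappa>0$ such that for all $\p,\q,\y$
\begin{equation}\label{eqn:compare}
  \kappa^{-1}g(\p-\q,\y) \ \le \
  \|\hat\p\|^2\|\hat\q\|^2\,\|P(\p)B(\y)R(\q)\|^2
  \ \le \ \kappa\,g(\p-\q,\y).
\end{equation}

\emph{Step 3: differentiating at a rational point.} The rank of $D(X_\p)$ is
maximal on a non-empty open set. Fix $\q\in\Q^3$ in this set. Near $\q$ a fixed
set of columns $W(\p)$ of $D(X_\p)$ is a basis of its image, and
\[
  P(\p) \ = \ \id-W(\p)\bigl(W(\p)^TW(\p)\bigr)^{-1}W(\p)^T .
\]
So the entries of $P(\p)$ are rational functions over $\Q$ without a pole at
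$\q$. The matrix $R(\q)$ is rational as well. Hence the entries of
\[
  \Phi(\z,\y) \ = \ \frac{d}{dt}\Big|_{t=0}P(\q+t\z)B(\y)R(\q)
\]
are bilinear forms with rational coefficients. By~\eqref{eqn:compare} we have
$P(\q)B(\y)R(\q)=0$. Put $\p=\q+t\z$ in~\eqref{eqn:compare}, divide by $t^2$,
and let $t\to0$. This gives
\[
  \kappa^{-1}g(\z,\y) \ \le \ \|\hat\q\|^4\|\Phi(\z,\y)\|^2
  \ \le \ \kappa\,g(\z,\y).
\]
By the right inequality and Lemma~\ref{lem:form}(ii), all entries of
$\Phi(\z,\z)$ vanish identically. By the left inequality, $g(\z,\z)\equiv0$.
This contradicts Lemma~\ref{lem:form}(i).
\end{proof}

\subsection*{Remarks on size and dimension}
The order in Corollary~\ref{cor:full} is exact. In positive codimension
Theorem~\ref{thm:main} gives only an upper bound, and we have not determined
the least order even for points. We also do not know the smallest dimension in
which the phenomenon of Theorem~\ref{thm:counter} occurs.

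\end{document}
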